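# Slow Systematic Scan Gibbs Sampling under Arbitrarily Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the systematic scan Gibbs sampler on $\{-1,1\}^N$ for weakly dependent targets with unrestricted interactions. Approximate tensorization of entropy gives optimal mixing of the random scan, and it has been open whether it does the same for the systematic scan. We show that it does not. Among targets that factorize entropy with constant $1+\rho$, for all blocks and under all pinnings, the worst-case relaxation time is $N^{\Theta(\rho)}$ sweeps. The lower bound also holds for the mixing time, and for targets whose single-site conditional probabilities all tend to $1/2$. Finally, we show that the relaxation time can diverge even when the target is uniform up to a pointwise factor $1+\rho$. The Holley–Stroock perturbation principle therefore fails for the systematic scan.

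## 1 Introduction

The Gibbs sampler is a basic tool for inference in probabilistic models. Most of its theory concerns the random scan, or Glauber dynamics, which updates a uniformly chosen coordinate. Implementations often use the systematic scan, which visits the coordinates in a fixed order. We ask whether weak dependence is enough to transfer guarantees from the first algorithm to the second.

Let $\mu$ be a probability measure with full support on $\{-1,1\}^N$. For $B\subseteq[N]$, write
$$P_Bf=\mathbb E_\mu[f\mid x_{B^c}],\qquad Q_B=\mathrm{Id}-P_B .$$
A *sweep* resamples $x_1,\dots,x_N$ in turn, and its Markov operator is $P_1\cdots P_N$. The mixing time $t_{\rm mix}(\mu)$ is the number of sweeps needed to reach total variation distance $1/4$ from every starting point. The relaxation time is
$$t_{\rm rel}(\mu)=\bigl(1-\|P_1\cdots P_N\|_0^2\bigr)^{-1},$$
where $\|\cdot\|_0$ is the operator norm on mean-zero functions in $L^2(\mu)$.

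Approximate tensorization of entropy, together with bounded conditional probabilities, makes the random scan mix in $O(N\log N)$ updates. The corresponding guarantees for the systematic scan would be $t_{\rm rel}=O(1)$ and $t_{\rm mix}=O(\log N)$. Blanca and Rafid (2026) identify as important and largely open the question of whether conditions of this type give optimal mixing of the systematic scan.

**Contributions.** We answer this question negatively for general targets, and we determine the order of the exponent that is lost. Consider the targets that factorize entropy with constant $1+\rho$ over all blocks and under all pinnings. Theorem 3.1 bounds their relaxation time by $4N^{3\rho}$, in every scan order. Theorem 3.2 constructs such a target for which both $t_{\rm rel}$ and $t_{\rm mix}$ are at least $N^{\rho/2000}$. This target is $\rho$-spectrally independent, and its conditional probabilities are $1/2+o(1)$. These hypotheses, even taken together and with arbitrarily good constants, thus give no polylogarithmic bound on the number of sweeps.

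We then impose the stronger condition $\max\mu/\min\mu\le1+\rho$. Under this condition, the spectral gap of the random scan is within a constant factor of its value for independent coordinates. Theorem 4.1 shows that the systematic scan can still have $t_{\rm rel}\ge(\log N)^{1/5}$.

Both lower bounds use Theorem 2.4, which turns any schedule of block updates into one sweep of a larger binary system.

**Related work.** Roberts and Rosenthal (2015) and He et al. (2016) gave polynomial separations between the two scans, using strongly dependent targets. Gaitonde and Mossel (2024) proved a general comparison of spectral gaps, which gives $t_{\rm rel}=O(N^2)$ under approximate tensorization. To our knowledge, no polynomial separation was known under dimension-free entropy factorization with bounded conditional probabilities.

Fast mixing of the systematic scan is known under Dobrushin-type conditions (Hayes, 2006; Dyer et al., 2008). Blanca and Rafid (2026) obtain positive results based on approximate tensorization. Theorem 3.2 shows that results of this kind need a further structural hypothesis, such as a bound on the interaction degree.

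Related effects are known for products of projections. Oswald (1994) exhibited a logarithmic slowdown of cyclic Gauss–Seidel iterations on well-conditioned systems. Kopecká and Paszkiewicz (2017) study long products of projections that move a vector far while almost preserving its norm.

Our first construction uses an eigenvector identity for Hilbert matrices (Rosenblum, 1958) and the weights of fractional noise (Hosking, 1981). We verify factorization by the mixture method of Bauerschmidt and Bodineau (2019). Our second construction uses a sinusoid of a sum of phases to keep a density bounded in every dimension. Ferrere, Gamboa and Loubes (2026) use this device in a minimax lower bound. Here the phases are nested along a binary tree.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. A *pinning* fixes the values of some coordinates. The parameter $\rho\in(0,1]$ is fixed throughout. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\rho$ and on the order of a moment, but on nothing else.

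### 2.1 Weak dependence condition

For $f\ge0$, let $\operatorname{Ent}_B(f)=\mathbb E_\mu[f\log(f/P_Bf)]$.

**Definition 2.1.** The measure $\mu$ is *$\kappa$-factorizing* if, for all disjoint $B_1,\dots,B_k\subseteq[N]$ and all $f\ge0$,
$$\operatorname{Ent}_{B_1\cup\dots\cup B_k}(f)\le\kappa\sum_{j=1}^k\operatorname{Ent}_{B_j}(f).$$

The partition of $[N]$ into singletons gives approximate tensorization of entropy (Caputo, Menz and Tetali, 2015). The definition passes to every pinning, as one sees by restricting the support of $f$. Expanding it around $f=1$ gives
$$\|Q_{B_1\cup\dots\cup B_k}f\|^2\le\kappa\sum_j\|Q_{B_j}f\|^2. \tag{1}$$
For linear $f$, this bounds the top eigenvalue of every pinned correlation matrix by $\kappa$. That property is $(\kappa-1)$-spectral independence.

**Remark 2.2.** Product measures are $1$-factorizing. Moreover,
$$\operatorname{Ent}_B(f)=\inf_{c=c(x_{B^c})>0}\mathbb E_\mu\bigl[f\log(f/c)-f+c\bigr], \tag{2}$$
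and the integrand is nonnegative. Hence a measure with density $w$ relative to a product measure is $(\max w/\min w)$-factorizing. This is the perturbation argument of Holley and Stroock (1987).

### 2.2 Representation of block schedules

**Definition 2.3.** Let $\mu$ be a measure on $\{-1,1\}^m$, and let $\lambda:[N]\to[m]$ be onto. Call the sets $\lambda^{-1}(j)$ *cells*, and put $\xi_j(x)=\prod_{i\in\lambda^{-1}(j)}x_i$. The *lift* of $\mu$ by $\lambda$ is the measure $\bar\mu(x)=2^{m-N}\mu(\xi(x))$ on $\{-1,1\}^N$.

**Theorem 2.4.** *Let $\mu$ be a $2$-factorizing measure with full support on $\{-1,1\}^m$. Let $B_1,\dots,B_k$ cover $[m]$, and suppose that*
$$\|P_{B_k}\cdots P_{B_1}\|_0\ge1-\delta,\qquad 0<\delta\le1/8 .$$
*For every $N\ge20km^3\log(k/\delta)$, some lift $\bar\mu$ on $N$ sites satisfies*
$$\min\{t_{\rm rel}(\bar\mu),t_{\rm mix}(\bar\mu)\}\ge\frac1{12\delta}.$$

The proof is in Appendix C. The blocks may overlap, whereas a sweep of the lift updates each site exactly once.

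## 3 Entropy factorization regime

### 3.1 Upper bound

We split the scan into two halves and show that combining them loses at most a factor $\kappa^2$. Iterating gives the following bound, proved in Appendix B.

**Theorem 3.1.** *If $\mu$ is $\kappa$-factorizing, then in every scan order*
$$t_{\rm rel}(\mu)\le\kappa^{2\lceil\log_2N\rceil}.$$
*For $\kappa=1+\rho$, this is at most $4N^{3\rho}$.*

### 3.2 Lower bound

The next theorem shows that a loss of this order at every scale can occur.

**Theorem 3.2.** *For all sufficiently large $N$, there is a $(1+\rho)$-factorizing measure $\mu$ on $\{-1,1\}^N$ such that*
$$\bigl|\mu(x_i\mid x_{-i})-\tfrac12\bigr|\le N^{-1/20}\quad\text{for all }i\text{ and }x,$$
*and*
$$\min\{t_{\rm rel}(\mu),t_{\rm mix}(\mu)\}\ge N^{\rho/2000}.$$

Together, the two theorems give, for large $N$,
$$\boxed{\;N^{\rho/2000}\le\sup_{\mu\ (1+\rho)\text{-factorizing}}t_{\rm rel}(\mu)\le4N^{3\rho}.\;}$$

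The construction uses two sequences of variables. Their cross-covariance at lag $r$ is about $\alpha/r$, where $\alpha=\rho/30$, so it has operator norm $O(\alpha)$. An explicit identity lets us move a linear statistic from one sequence to the other in $n$ block updates, losing $O(1)$ variance in each. The statistic has variance of order at least $n^{1+2\alpha}$, so almost all of it survives.

We realize this covariance by a mixture of nearly unbiased product measures. We then show that every lift of the mixture factorizes entropy. The proof is in Appendix D.

## 4 Bounded density regime

### 4.1 Upper bound

Suppose that $\max\mu/\min\mu\le1+\rho$. Remark 2.2 and Theorem 3.1 give $t_{\rm rel}(\mu)\le4N^{3\rho}$. The uniform measure has $t_{\rm rel}=1$, so a Holley–Stroock principle for the systematic scan would improve this to a bound independent of $N$.

### 4.2 Lower bound

**Theorem 4.1.** *For all sufficiently large $N$, there is a measure $\mu$ on $\{-1,1\}^N$ with*
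$$\boxed{\;\frac{\max\mu}{\min\mu}\le1+\rho\qquad\text{and}\qquad t_{\rm rel}(\mu)\ge(\log N)^{1/5}.\;}$$

The difficulty is to keep the density bounded while placing interactions at all positions and scales. We use the density $1+\varepsilon\cos\theta$, where the phase $\theta$ is computed along a binary tree of depth $K$. Each node adds the phases of its children and an interaction of size $\eta$.

Each level then multiplies the variance lost in a sweep by about $1-\varepsilon\eta/4$. The interference between levels is a martingale, and is of order $\eta\sqrt K$ up to a truncation factor. We can therefore make the total gain diverge while the interference vanishes. The proof is in Appendix E.

## 5 Discussion

**Conclusion.** Entropy factorization with constant $1+\rho$ bounds the relaxation time of the systematic scan by $N^{O(\rho)}$, and this exponent is optimal up to an absolute constant. Even pointwise closeness to the uniform measure gives no dimension-free bound.

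**Limitations & future work.** Our examples have interactions of high order and use a chosen scan order. They do not decide the question for pairwise models or for a randomly chosen order. In the bounded density regime, the worst-case growth remains undetermined between $(\log N)^{1/5}$ and $N^{O(\rho)}$. We have not optimized the numerical constants.

# Appendix

## A General notation and tools

For an ordered set of coordinates $I=(i_1,\dots,i_k)$ in any product space, put
$$T_I=P_{i_k}\cdots P_{i_1},\qquad\gamma_I=1-\|T_I-P_I\|^2 .$$
Since $T_IP_I=P_IT_I=P_I$, the number $\gamma_I$ is the best constant in
$$\|f\|^2-\|T_If\|^2\ge\gamma_I\|Q_If\|^2. \tag{3}$$
The same inequality holds for $T_I^*$. Also, $t_{\rm rel}=1/\gamma_{[N]}$.

We use two standard inequalities.

*Logarithmic Sobolev inequality* (Bakry–Émery; see Bobkov and Ledoux, 2000). Let $\Lambda$ be positive definite. Suppose that a probability density on an open convex set equals $e^{-y^\top\Lambda^{-1}y/2}$ times a log-concave function. Then every smooth positive $F$ satisfies
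$$\operatorname{Ent}(F)\le\tfrac12\|\Lambda\|\,\mathbb E\bigl[|\nabla F|^2/F\bigr]. \tag{4}$$

*Burkholder's inequality.* For $p\ge2$, martingale differences $\Delta_j$ satisfy
$$\Bigl\|\sum_j\Delta_j\Bigr\|_p^2\le C_p\sum_j\|\Delta_j\|_p^2. \tag{5}$$

## B Proof of Theorem 3.1

We show that every ordered set $I$ satisfies
$$\gamma_I\ge\kappa^{-2\lceil\log_2|I|\rceil}. \tag{6}$$
Singletons have $\gamma_I=1$. Otherwise, split $I$ into a first half $I^-$ and a second half $I^+$, with projections $P_\pm$ and $Q_\pm$.

Let $u,v$ be unit vectors in the range of $Q_I$ with $P_-u=u$, $P_+v=v$ and $r=\langle u,v\rangle\ge0$. Applying (1) to $u+v$ gives $2(1+r)\le2\kappa(1-r^2)$. Hence $r\le1-1/\kappa$, that is,
$$\|P_-P_+Q_I\|\le1-1/\kappa .$$

To prove (3), we may assume that $P_If=0$. Put $g=T_{I^-}f$. Then $P_-g=P_-f$, $P_Ig=0$ and $\|g\|\le\|f\|$, so
$$\|Q_+g\|\ge\|P_-Q_+g\|\ge\|P_-f\|-(1-1/\kappa)\|f\|.$$
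The vector $(\|Q_-f\|,\|P_-f\|)$ has Euclidean norm $\|f\|$. The triangle inequality in $\mathbb R^2$ therefore gives
$$\|Q_-f\|^2+\|Q_+g\|^2\ge\kappa^{-2}\|f\|^2 .$$
Applying (3) to each half yields $\gamma_I\ge\kappa^{-2}\min\{\gamma_{I^-},\gamma_{I^+}\}$, and (6) follows by induction. Finally, $2\log_2(1+\rho)\le3\rho$ and $(1+\rho)^2\le4$. ∎

## C Proof of Theorem 2.4

Let $r=\lceil8m^2\log(k/\delta)\rceil$. By (6), every block has $\gamma_B\ge1/(4m^2)$. Thus
$$\|T_B^r-P_B\|\le e^{-r/(8m^2)}\le\delta/k .$$
The product $A=T_{B_k}^r\cdots T_{B_1}^r$ therefore satisfies $\|A\|_0\ge1-2\delta$. Hence $A^*A$ has a mean-zero eigenfunction $f$ with eigenvalue $s\ge1-4\delta$.

The operator $A^*A$ is a product of at most $2kmr\le N$ single-site projections, and every site appears. By repeating the last factor, we can write it as $P_{\lambda(1)}\cdots P_{\lambda(N)}$ with $\lambda$ onto.

Let $\bar\mu$ be the lift by $\lambda$. Flipping $x_i$ flips $\xi_{\lambda(i)}$ and no other coordinate of $\xi$. Hence, for every $g$,
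$$P_i^{\bar\mu}(g\circ\xi)=(P^\mu_{\lambda(i)}g)\circ\xi .$$
So $f\circ\xi$ is a mean-zero eigenfunction of the sweep of $\bar\mu$, with eigenvalue $s$. This gives $t_{\rm rel}\ge1/(8\delta)$.

Starting where $|f\circ\xi|$ is largest, the total variation distance after $t$ sweeps is at least $s^t/2$. Therefore
$$t_{\rm mix}\ge\frac{s\log2}{1-s}\ge\frac1{12\delta}.\qquad∎$$

## D Proof of Theorem 3.2

Set $\alpha=\rho/30$ and $n=\lfloor N^{1/50}\rfloor$. We take $N$ sufficiently large throughout.

### D.1 A covariance that transports a linear statistic

Define $q_r=\Gamma(r+\alpha)/(\Gamma(\alpha)\,r!)$ for $r\ge0$, so that $\sum_rq_rx^r=(1-x)^{-\alpha}$. For $l\ge1$,
$$\sum_{r<l}q_r=\prod_{i=1}^{l-1}\Bigl(1+\frac\alpha i\Bigr)\ge l^\alpha,\qquad q_l=\frac\alpha l\prod_{i=1}^{l-1}\Bigl(1+\frac\alpha i\Bigr)\le l^{\alpha-1}\le l^{-3/4}. \tag{7}$$

Put $c_0=0$ and $c_r=\sin(\pi\alpha)/(\pi(r+\alpha))$ for integers $r\ne0$. These are the Fourier coefficients on $(0,2\pi)$ of $e^{\mathrm i\alpha(\pi-x)}$ minus its mean. That function has modulus at most $\pi\alpha$. Hence the matrix $H=(c_{l-j})_{j,l\in\mathbb Z}$ has norm at most $4\alpha$.

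For $r\ge1$, the beta integral and the reflection formula give
$$\sum_{s\ge0}c_{r+s}q_s=\frac{\sin\pi\alpha}\pi\int_0^1x^{r+\alpha-1}(1-x)^{-\alpha}\,dx=q_r. \tag{8}$$

Let $(u_j)$ and $(v_l)$ be the standard bases of two copies of $\ell^2(\mathbb Z)$. Define
$$\Sigma_\infty=\begin{pmatrix}\mathrm{Id}&H\\H^\top&\mathrm{Id}\end{pmatrix},\qquad\mathsf a_t=\sum_{r\ge0}q_ru_{t-r},\qquad\mathsf b_t=\sum_{r\ge0}q_rv_{t+r}.$$
By (8), the vector $\Sigma_\infty(\mathsf a_t-\mathsf b_t)$ vanishes at the coordinates $u_j$ with $j<t$ and $v_l$ with $l>t$.

Keep only the indices from $1-n^4$ to $n+n^4$ in both copies. This leaves $D\le6n^4$ coordinates and a principal submatrix $\Sigma$ of $\Sigma_\infty$. Let $W_t$ be the set of retained coordinates $u_j$ with $j<t$ and $v_l$ with $l>t$. For $0\le t\le n$, let $g_t\in\mathbb R^D$ be the truncation of
$$\sum_{s=1}^t\mathsf a_s+\sum_{s=t+1}^n\mathsf b_s .$$

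By (7), truncation changes each $\mathsf a_t$ and $\mathsf b_t$ by $O(1/n)$ in norm. For $1\le t\le n$, we obtain
$$\operatorname{supp}(g_t-u_t)\subseteq W_t,\qquad|g_t-g_{t-1}|\lesssim1,\qquad\bigl|(\Sigma(g_t-g_{t-1}))_{W_t}\bigr|\lesssim1/n. \tag{9}$$
The vector $g_0$ is supported on the $v$-coordinates, and $g_n$ on the $u$-coordinates. Reflection symmetry and (7) give
$$|g_0|^2=|g_n|^2\ge\sum_{l=1}^nl^{2\alpha}\ge\tfrac12n^{1+2\alpha}. \tag{10}$$

### D.2 Construction of the binary measure

Let $R=n^3$, $M=R^4$ and $\Lambda=(1+8\alpha)\Sigma-\mathrm{Id}$. The eigenvalues of $\Lambda$ lie in $[2\alpha,14\alpha]$. Draw $Y\in(-R,R)^D$ with density proportional to
$$e^{-y^\top\Lambda^{-1}y/2}\,\chi(y),\qquad\chi(y)=\prod_{j=1}^D(1-y_j^2/R^2)_+^2 .$$
Given $Y$, draw independent signs $\xi_{j,r}$, for $j\le D$ and $r\le M$, with means $Y_j/\sqrt M$. These means have modulus at most $1/R$.

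Let $\mu$ be the law of $\xi$, and put $S_j=M^{-1/2}\sum_r\xi_{j,r}$. By symmetry, $\mathbb ES=0$. For $W\subseteq[D]$, let $\xi_W$ collect the signs $\xi_{j,r}$ with $j\in W$.

**Lemma D.1.** *For all $a\in\mathbb R^D$ and $W\subseteq[D]$,*
$$\|a^\top S\|^2=(1+8\alpha)\,a^\top\Sigma a+O(|a|^2n^{-2}),$$
$$\bigl\|\mathbb E[a^\top S\mid\xi_W]\bigr\|\lesssim|(\Sigma a)_W|+|a|\,n^{-4}.$$

*Proof.* We have $1-2|y|^2/R^2\le\chi(y)\le1$. So the mean of $\chi$ under $\mathcal N(0,\Lambda)$ is $1-O(D/R^2)$, and
$$\mathbb E(a^\top Y)^2=a^\top\Lambda a+O(|a|^2D/R^2).$$
Given $Y$, the vector $S-Y$ is centered, with covariance $\operatorname{diag}(1-Y_j^2/M)$. This proves the first claim.

The posterior density of $Y$ given $\xi_W$ is $C^1$ and vanishes on the boundary of the box. Its logarithmic gradient therefore has posterior mean zero. This identity reads
$$\Lambda^{-1}\mathbb E[Y\mid\xi_W]=z+e,$$
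where $z=\mathbb E[(S-Y)\mathbf 1_W\mid\xi_W]$ and
$$e_j=\mathbb E\Bigl[-\frac{4Y_j}{R^2-Y_j^2}+\mathbf 1_{j\in W}(S_j-Y_j)\frac{Y_j^2/M}{1-Y_j^2/M}\Bigm|\xi_W\Bigr].$$
In the second moment of the first term, the singularity cancels against $\chi$. The second term is at most $2R^{-2}|S_j-Y_j|$ in modulus. Hence $\|e_j\|\lesssim R^{-2}$. Now
$$\mathbb E[a^\top S\mid\xi_W]=a^\top z+a^\top\mathbb E[Y\mid\xi_W]=(1+8\alpha)(\Sigma a)^\top z+(\Lambda a)^\top e .$$
Jensen's inequality gives $\|(\Sigma a)^\top z\|\le|(\Sigma a)_W|$. The last term has norm $O(|a|\sqrt D/R^2)$. ∎

### D.3 A slow block schedule

For $1\le t\le n$, let $B_t$ consist of all signs outside $\xi_{W_t}$. Put $G_t=g_t^\top S$ and $d_t=P_{B_t}(G_t-G_{t-1})$. By (9) and Lemma D.1,
$$\|Q_{B_t}G_t\|\le\|u_t^\top S\|\le2,\qquad\|d_t\|\lesssim1/n .$$

Let $A=P_{B_n}\cdots P_{B_1}$. For a unit vector $h_n$, define $h_{t-1}=P_{B_t}h_t$. Pythagoras' theorem gives $\sum_t\|h_t-h_{t-1}\|^2\le1$. By telescoping,
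$$\langle G_n-AG_0,h_n\rangle=\sum_{t=1}^n\Bigl(\langle Q_{B_t}G_t,h_t-h_{t-1}\rangle+\langle d_t,h_{t-1}\rangle\Bigr)\le2\sqrt n+O(1).$$
Thus $\|G_n-AG_0\|\lesssim\sqrt n$.

Let $B_0$ contain all signs of the $u$-coordinates, and $B_{n+1}$ all signs of the $v$-coordinates. These two blocks cover all sites. They satisfy $P_{B_0}G_0=G_0$ and $P_{B_{n+1}}G_n=G_n$.

The two diagonal blocks of $\Sigma$ are identity matrices. So (10) and Lemma D.1 give
$$\|G_n\|=(1+O(n^{-2}))\|G_0\|\gtrsim n^{1/2+\alpha}.$$
Consequently,
$$\|P_{B_{n+1}}\cdots P_{B_0}\|_0\ge1-O(n^{-\alpha}). \tag{11}$$

### D.4 Entropy factorization of the lifts

**Lemma D.2.** *Every lift of $\mu$, including $\mu$ itself, is $(1+\rho)$-factorizing. Its single-site conditional probabilities are within $1/(2R)$ of $1/2$.*

*Proof.* Given $Y=y$, a lift is a product over cells. The cell of $\xi_{j,r}$ has density $1+\beta_j\xi_{j,r}$ relative to the uniform measure, where $\beta_j=y_j/\sqrt M$. The second claim follows by averaging over the posterior of $Y$.

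For the first claim, fix a pinning and a partition $\mathcal B$ of the free sites. All expectations below are conditional on the pinning. By continuity, it suffices to consider $f>0$.

A fully pinned cell multiplies the density of $Y$ by $1\pm y_j/\sqrt M$, which is log-concave. Any other cell leaves that density unchanged, and its free sites still have density $1+\beta_j\xi_{j,r}$. Hence (4) applies to $Y$.

Write $\mathbb E^y$ and $\operatorname{Ent}^y$ for expectation and entropy given $Y=y$. Put $F(y)=\mathbb E^yf$. Then $\nabla F=\mathbb E^y[fs]$, where
$$s_j=\frac1{\sqrt M}\sum_{r:\ (j,r)\text{ not fully pinned}}\frac{\xi_{j,r}-\beta_j}{1-\beta_j^2}.$$
Hoeffding's lemma gives $\mathbb E^ye^{a^\top s}\le e^{|a|^2}$. The entropy inequality then gives $a^\top\nabla F\le\operatorname{Ent}^y(f)+F|a|^2$ for all $a$. Optimizing in $a$ yields $|\nabla F|^2\le4F\operatorname{Ent}^y(f)$. By the chain rule and (4),
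$$\operatorname{Ent}(f)=\mathbb E\operatorname{Ent}^Y(f)+\operatorname{Ent}(F)\le(1+28\alpha)\,\mathbb E\operatorname{Ent}^Y(f). \tag{12}$$

Now fix $y$. By Remark 2.2, each cell is $\kappa_0$-factorizing with $\kappa_0=(R+1)/(R-1)$. This property tensorizes (Caputo and Parisi, 2021), as we recall.

Let $C_1,C_2,\dots$ be the free parts of the cells, and let $C_{>k}=\bigcup_{l>k}C_l$. With all projections taken given $y$,
$$\begin{aligned}\operatorname{Ent}^y(f)&=\sum_k\operatorname{Ent}^y_{C_k}(P_{C_{>k}}f)\le\kappa_0\sum_{B\in\mathcal B}\sum_k\operatorname{Ent}^y_{B\cap C_k}(P_{C_{>k}}f)\\&\le\kappa_0\sum_{B\in\mathcal B}\sum_k\operatorname{Ent}^y_{B\cap C_k}(P_{B\cap C_{>k}}f)=\kappa_0\sum_{B\in\mathcal B}\operatorname{Ent}^y_B(f).\end{aligned}$$
The equalities are chain rules. The second inequality uses convexity of entropy and independence of the cells.

Finally, $\mathbb E\operatorname{Ent}^Y_B(f)\le\operatorname{Ent}_B(f)$, because allowing $c$ in (2) to depend on $Y$ can only lower the infimum. With (12), the factorization constant is at most $(1+28\alpha)\kappa_0\le1+\rho$. ∎

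### D.5 Combining the bounds

Apply Theorem 2.4 to (11), with $m=DM\le6n^{16}$, $k=n+2$ and $\delta$ a constant multiple of $n^{-\alpha}$. It requires $O(n^{49}\log n)$ sites, which is at most $N$.

Both times of the resulting lift are at least a constant multiple of $n^\alpha\asymp N^{\rho/1500}$. They therefore exceed $N^{\rho/2000}$ for large $N$. Lemma D.2 gives the other properties, since $1/(2R)\le N^{-1/20}$. ∎

## E Proof of Theorem 4.1

We first work on a torus, and discretize at the end. Set
$$\varepsilon=\frac\rho3,\qquad K=\Bigl\lfloor\frac{\log_2N}5\Bigr\rfloor,\qquad\eta=\frac{\log^2K}K,\qquad R=K^{1/4},$$
$$\sigma=\eta R\sqrt K=K^{-1/4}\log^2K .$$
For large $N$, the numbers $\eta$, $\eta\sqrt K$ and $1/R$ are all at most $\sigma$, and $\sigma\to0$.

Define $a,b>0$ by $a^2+b^2=1$ and $b=a(1+\varepsilon\eta/4)$. Then $a<b\le3/4$ and $2a^2\le e^{-\varepsilon\eta/5}$. Functions in this appendix may be complex-valued, which does not affect operator norms.

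### E.1 Construction of the density

For $z,z'\in\mathbb C$, let
$$\varphi(z)=z\,(1+|z|^2/R^2)^{-1/2},\qquad\psi(z,z')=\operatorname{Im}\bigl(\overline{\varphi(z)}\varphi(z')\bigr).$$
The map $\varphi$ commutes with rotations. It satisfies
$$|\varphi(z)|\le\min\{|z|,R\},\qquad|\varphi(z)-z|\le|z|^3/R^2 .$$
Its first and second real derivatives are $O(1)$ and $O(1/R)$, respectively.

There are $2^K$ coordinates $(\theta_t,V_t)$. Under the product measure $\nu$, each $\theta_t$ is a uniform angle and each $V_t$ is uniform on the unit circle, all independent.

Arrange the coordinates as the leaves of the tree of dyadic intervals. At a leaf, put $\tilde V_t=V_t$. At a node $I$ with left child $I^-$ and right child $I^+$, use the local notation
$$(Z_-,\tilde Z_-)=e^{\mathrm i\theta_{I^+}}(V_{I^-},\tilde V_{I^-}),\qquad(Z_+,\tilde Z_+)=(V_{I^+},\tilde V_{I^+}),$$
$$\omega=\theta_{I^-}+\theta_{I^+},\qquad\psi_I=\psi(Z_-,Z_+).$$
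Then define
$$\theta_I=\omega+\eta\psi_I,\qquad V_I=aZ_-+bZ_+,\qquad\tilde V_I=e^{\mathrm i\eta\psi_I}(b\tilde Z_-+a\tilde Z_+).$$

Let $o$ be the root, and put
$$d\mu=w\,d\nu,\qquad w=1+\varepsilon\cos\theta_o .$$
We write $\|\cdot\|_p$ for norms under $\nu$. They agree with those under $\mu$ up to constant factors.

**Lemma E.1.** *Under $\nu$, the following hold at every node $I$.*

1. *The angle $\theta_I$ is uniform and independent of $(V_I,\tilde V_I)$.*
2. *The law of $(V_I,\tilde V_I)$ is invariant under simultaneous rotation.*
3. *Both $V_I$ and $\tilde V_I$ have $L^2$ norm $1$, and $L^p$ norm $O(1)$ for each finite $p$.*
4. *We have $\|V_I-\tilde V_I\|_2\lesssim\sigma$.*

*Proof.* We use induction from the leaves. The pairs $(Z_\pm,\tilde Z_\pm)$ are independent, identically distributed and rotation invariant. The angle $\omega$ is uniform and independent of both pairs. Since $\psi$ is invariant under simultaneous rotation, claims 1 and 2 follow.

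The variables $\tilde V_I$ and $b\tilde Z_-+a\tilde Z_+$ are rotation invariant and have the same modulus, so they have the same law. Hence each of $V_I$ and $\tilde V_I$ is distributed as a weighted sum of independent uniform points on the circle, with squared weights summing to one. Claim 3 follows from (5).

For claim 4, expand $\tilde V_I\overline{V_I}$ to first order in $\eta$. The leading term is
$$\tfrac12(\tilde Z_-+\tilde Z_+)\overline{(Z_-+Z_+)},$$
whose mean is $\mathbb E_\nu[\tilde V_{I^+}\overline{V_{I^+}}]$. The first-order terms change sign when the two pairs are exchanged. This is because $\psi$ is antisymmetric and the first-order parts of $a$ and $b$ are opposite. These terms thus have mean zero.

The remainder has mean $O(\eta^2)$. Summing over levels gives $\mathbb E_\nu[\tilde V_I\overline{V_I}]=1+O(K\eta^2)$, which proves claim 4. ∎

In particular, $\mu$ is a probability measure.

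### E.2 Interference between levels

Fix a node $I$, and consider the siblings of $I$ and of its ancestors. Let $\theta_I^L$ be the sum of the phases of those to the left of $I$, and $\theta_I^R$ the sum for those to the right. Then
$$\theta_o=\theta_I^L+\theta_I+\theta_I^R+\Phi(\theta_I,V_I).$$
Here $\Phi$ is the sum of $\eta\psi_J$ over the strict ancestors $J$ of $I$. It is a smooth random function determined by the coordinates outside $I$.

**Lemma E.2.** *Uniformly in the deterministic point $(\theta,v)$, and for derivatives in any fixed unit direction of $v$,*
$$\|\Phi\|_p+\|\partial_\theta\Phi\|_p\lesssim\sigma,\qquad\|\partial_v\Phi\|_p\lesssim\eta,\qquad\|\partial_v^2\Phi\|_p\lesssim\eta\sigma .$$

*Proof.* Let $(\vartheta_j,v_j)$ be the values of $(\theta_J,V_J)$ at the $j$th ancestor, starting from $(\theta,v)$. Let $(\theta',V')$ belong to the next sibling, which is independent of all earlier ones. Depending on the side of that sibling, either
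$$v_{j+1}=ae^{\mathrm i\theta'}v_j+bV',\qquad\psi_j=\psi(e^{\mathrm i\theta'}v_j,V'),$$
or
$$v_{j+1}=ae^{\mathrm i\vartheta_j}V'+bv_j,\qquad\psi_j=\operatorname{Im}\bigl(e^{-\mathrm i\vartheta_j}\overline{\varphi(V')}\varphi(v_j)\bigr).$$
In both cases, $\vartheta_{j+1}=\vartheta_j+\theta'+\eta\psi_j$.

The term $\psi_j$ and its derivatives in $(\theta,v)$ are odd in $V'$. They are therefore martingale differences. Since $|\psi_j|\le R|V'|$, inequality (5) gives $\|\Phi\|_p\lesssim\sigma$.

*First derivatives.* Let a dot denote $\partial_\theta$ or $\partial_v$. Then
$$|\dot v_{j+1}|\le b|\dot v_j|+|V'||\dot\vartheta_j|,\qquad|\dot\psi_j|\lesssim|V'|\bigl(|\dot v_j|+R|\dot\vartheta_j|\bigr).$$
Put $\Theta_1=\max_j\|\dot\vartheta_j\|_p$, which is finite. Independence of $V'$ gives $\|\dot v_j\|_p\lesssim b^j|\dot v_0|+\Theta_1$. By (5),
$$\|\dot\vartheta_j-\dot\vartheta_0\|_p\lesssim\eta|\dot v_0|+\sigma\Theta_1 .$$
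Since $\sigma\to0$, it follows that $\Theta_1\lesssim|\dot\vartheta_0|+\eta|\dot v_0|$. This proves both first-derivative bounds. For $\partial_v$, it also gives, for every finite $p$,
$$\|\dot\vartheta_j\|_p\lesssim\eta,\qquad\|\dot v_j\|_p\lesssim b^j+\eta .$$

*Second derivative in $v$.* We have $\ddot\vartheta_0=\ddot v_0=0$, and
$$|\ddot v_{j+1}|\le b|\ddot v_j|+|V'|\bigl(|\ddot\vartheta_j|+|\dot\vartheta_j|^2\bigr),$$
$$|\ddot\psi_j|\lesssim|V'|\bigl(|\ddot v_j|+R|\ddot\vartheta_j|+|\dot v_j|^2/R+R|\dot\vartheta_j|^2\bigr).$$
With $\Theta_2=\max_j\|\ddot\vartheta_j\|_p$, these bounds give
$$\|\ddot\psi_j\|_p\lesssim R\Theta_2+b^{2j}/R+R\eta^2 .$$
By (5), $\Theta_2\lesssim\sigma\Theta_2+\eta/R+\sigma\eta^2$. Hence $\Theta_2\lesssim\eta\sigma$. ∎

### E.3 Conditional means of the transported statistics

Define the input and output statistics of a node by
$$X_I=e^{\mathrm i\theta_I^R}V_I,\qquad Y_I=e^{-\mathrm i(\theta_I^L+\theta_I)}\tilde V_I .$$
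The input $X_I$ does not depend on the coordinates to the left of $I$. The output $Y_I$ does not depend on those to the right. At an internal node,
$$X_I=aX_{I^-}+bX_{I^+},\qquad Y_I=bY_{I^-}+aY_{I^+}. \tag{13}$$
By Lemma E.1, $X_o$ and $Y_o$ have mean zero and norm one under $\mu$.

**Lemma E.3.** *For an internal node $I$, put $M_I=a(Y_{I^-}+X_{I^+})$ and*
$$D_I=P_{I^-}(M_I-X_I)+P_{I^+}(Y_I-M_I).$$
*Then $\|Q_ID_I\|\lesssim\eta\sigma$.*

*Proof.* Put $\zeta=\theta_I^L+\theta_I^R$, $\tau=\zeta+\omega$ and
$$G(\theta,v)=\cos\bigl(\zeta+\theta+\Phi(\theta,v)\bigr)-\cos(\zeta+\theta).$$
By the chain rule, $G$ satisfies the bounds of Lemma E.2. The density is
$$w=1+\varepsilon\cos(\tau+\eta\psi_I)+\varepsilon G(\omega+\eta\psi_I,V_I).$$

Taylor's formula with integral remainder gives
$$w=1+\varepsilon\cos\tau+\varepsilon G(\omega,0)+\varepsilon\nabla_vG(\omega,0)\cdot(aZ_-+bZ_+)-\varepsilon\eta\sin\tau\,\operatorname{Im}(\overline{Z_-}Z_+)+\mathcal E, \tag{14}$$
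with $\|\mathcal E\|_4\lesssim\eta\sigma$. To check this bound, condition on the coordinates in $I$, which are independent of $G$ under $\nu$. There are four remainders:

- expanding the cosine costs $O(\eta^2)$;
- replacing $\psi_I$ by $\operatorname{Im}(\overline{Z_-}Z_+)$ costs $O(\eta/R^2)$;
- removing $\eta\psi_I$ from the first argument of $G$ costs $O(\eta\sigma)$;
- expanding $G$ in its second argument costs $O(\eta\sigma)$.

Let $\Delta_\pm=Y_{I^\pm}-X_{I^\pm}$. The definitions give
$$\Delta_\pm=e^{\mathrm i\theta_I^R}\bigl(e^{-\mathrm i\tau}\tilde Z_\pm-Z_\pm\bigr).$$
Let $\mathbb E_\pm$ denote integration over the coordinates of $I^\pm$ under $\nu$. Then
$$P_{I^\pm}\Delta_\pm=\mathbb E_\pm[w\Delta_\pm]/\mathbb E_\pm[w].$$

Under $\mathbb E_\pm$, the angle $\omega$ is uniform and independent of $(Z_\pm,\tilde Z_\pm)$. This pair has a fixed rotation-invariant law, and $Z_\mp$ is a function of $\omega$. Terms of (14) that depend only on $\omega$ and $Z_\mp$ therefore contribute zero to $\mathbb E_\pm[w\Delta_\pm]$. The gradient term containing $Z_\pm$ contributes a function $c_\pm$ of the coordinates outside $I$, with $\|c_\pm\|_4\lesssim\eta$.

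It remains to evaluate the sine term. Replacing $\tilde Z_\pm$ by $Z_\pm$ there costs $O(\eta\sigma)$ in $L^2$, by Lemma E.1. On the left,
$$\mathbb E_-\bigl[Z_-\operatorname{Im}(\overline{Z_-}Z_+)\bigr]=\frac{Z_+}{2\mathrm i},\qquad\mathbb E\bigl[(e^{-\mathrm i\tau}-1)\sin\tau\bigr]=-\frac{\mathrm i}2 .$$
The contribution is thus $\frac{\varepsilon\eta}4X_{I^+}$.

On the right, the quantity $z=e^{-\mathrm i\tau}Z_-$ is fixed under $\mathbb E_+$. Averaging $Z_+\operatorname{Im}(\overline{Z_-}Z_+)$ over $Z_+$ gives $-e^{\mathrm i\tau}z/(2\mathrm i)$. Since $\mathbb E[(1-e^{\mathrm i\tau})\sin\tau]=-\mathrm i/2$, the contribution is $-\frac{\varepsilon\eta}4e^{\mathrm i\theta_I^R}z$. By Lemma E.1, this equals $-\frac{\varepsilon\eta}4Y_{I^-}$ up to $O(\eta\sigma)$ in $L^2$.

The denominators are at least $2/3$, and (14) gives $\|\mathbb E_\pm w-1\|_4\lesssim\sigma$. Hence, up to errors of $L^2$ norm $O(\eta\sigma)$,
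$$P_{I^-}\Delta_-=c_-+\tfrac{\varepsilon\eta}4X_{I^+},\qquad P_{I^+}\Delta_+=c_+-\tfrac{\varepsilon\eta}4Y_{I^-}.$$
By (13),
$$D_I=aP_{I^-}\Delta_--(b-a)X_{I^+}+aP_{I^+}\Delta_++(b-a)Y_{I^-}.$$
The main terms cancel because $b-a=a\varepsilon\eta/4$. Finally, $Q_Ic_\pm=0$. ∎

### E.4 Some block has a slow sweep

Let $\gamma$ be the minimum of $\gamma_I$ over all nodes, where a sweep updates one leaf at a time. We claim that
$$\gamma\lesssim\sigma. \tag{15}$$
We may assume that $\gamma>0$.

Put $h_{2^K}=Y_o$ and $h_{t-1}=P_th_t$, and let $\ell=1-\|h_0\|^2$. By (3), $\ell\ge\gamma$. For a node $I=(s,t]$, define
$$\mathcal R_I=\langle Q_IY_I,h_t\rangle-\langle Q_IX_I,h_s\rangle .$$
At the root, $|\mathcal R_o|\ge1-\|h_0\|\ge\ell/2$. At a leaf, $Q_th_{t-1}=0$ and $|Y_t|=1$, so $|\mathcal R_t|\le\|h_t-h_{t-1}\|$.

Let $I=(s,t]$ be internal, with midpoint $r$. Add and subtract $\langle Q_IM_I,h_r\rangle$ in $\mathcal R_I$. Split the two resulting differences using $\mathrm{Id}=P_{I^\pm}+Q_{I^\pm}$. We have
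$$P_{I^+}h_t=P_{I^+}h_r,\qquad P_{I^-}h_r=P_{I^-}h_s,\qquad Q_{I^+}Y_{I^-}=Q_{I^-}X_{I^+}=0 .$$
With (13), these identities give
$$\mathcal R_I=a(\mathcal R_{I^-}+\mathcal R_{I^+})+\langle Q_ID_I,Q_Ih_r\rangle. \tag{16}$$

By (3) for $T_I^*$,
$$\|Q_Ih_r\|^2\le\|Q_Ih_t\|^2\le\bigl(\|h_t\|^2-\|h_s\|^2\bigr)/\gamma .$$
Over the $2^j$ nodes at depth $j$, the right-hand sides sum to $\ell/\gamma$.

Iterate (16), and apply Lemma E.3 and the Cauchy–Schwarz inequality at each depth. For some constant $C$,
$$\frac\ell2\le\sqrt\ell\,\Bigl[(2a^2)^{K/2}+\frac{C\eta\sigma}{\sqrt\gamma}\sum_{j<K}(2a^2)^{j/2}\Bigr].$$
The geometric sum is $O(1/\eta)$. Therefore
$$\sqrt\gamma\le\sqrt\ell\lesssim e^{-\varepsilon(\log K)^2/10}+\sigma/\sqrt\gamma .$$
The first term is $o(\sigma)$, so (15) follows.

### E.5 Reduction to binary variables

By (15), some node $I$ satisfies $\|T_I-P_I\|\ge1-O(\sigma)$.

We have $|V_J|\le2^K$ at every node, and $R\le2^K$. Each level of the recursion thus multiplies Lipschitz constants by $O(2^K)$, so $w$ is $2^{O(K^2)}$-Lipschitz. Divide each circle into equal arcs indexed by $O(K^2)$ bits. Let $w'$ be the average of $w$ over each box of the resulting grid. We can arrange that $|w-w'|\le\sigma2^{-K}$.

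Replacing $w$ by $w'$ changes each projection by $O(\sigma2^{-K})$ in operator norm on $L^2(\nu)$. It changes the $L^2(\mu)$ norm by a factor $1+O(\sigma2^{-K})$. Products of projections are contractions in their own norms. Telescoping over at most $2^K$ factors therefore shows that $\|T_I-P_I\|\ge1-O(\sigma)$ still holds for $w'$.

Under $w'\nu$, the positions within the arcs are uniform and independent of the bits. Both $T_I$ and $P_I$ average out these positions on $I$. So the same norm bound holds for the law of the bits.

For that law, $T_I-P_I$ is a direct sum over the pinnings outside $I$. Choose a pinning that attains its norm, and let $\mu'$ be the conditional measure. It has $m\lesssim K^22^K$ bits and satisfies
$$\frac{\max\mu'}{\min\mu'}\le\frac{1+\varepsilon}{1-\varepsilon}\le1+\rho .$$
By Remark 2.2, $\mu'$ is $2$-factorizing. The leaves of $I$ give a covering schedule of $k\le2^K$ blocks with norm at least $1-\delta$, where $\delta$ is a constant multiple of $\sigma$.

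Since $N\ge2^{5K}$, Theorem 2.4 applies for large $N$. Lifting preserves the ratio of the largest to the smallest probability. The lift satisfies
$$t_{\rm rel}\gtrsim\frac1\sigma=\frac{K^{1/4}}{\log^2K},$$
so $t_{\rm rel}\ge(\log N)^{1/5}$ for all sufficiently large $N$. ∎
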